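# Optimal Accuracy Floors for Low-Precision Stochastic Gradient Langevin Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Rounding the weights in Stochastic Gradient Langevin Dynamics (SGLD) to a grid of gap $\Delta$ leaves an error that no stepsize removes. For strongly log-concave targets in $d$ dimensions, Zhang, Wilson and De Sa (2022) bounded this floor in 2-Wasserstein distance by $O(\Delta^2d)$ when gradients are accumulated in full precision. We show that the same algorithm has floor $O(\Delta^2\sqrt d+\Delta^3d)$, and that no algorithm evaluating gradients on the grid does better in the worst case. For their variance-corrected sampler with low-precision accumulators, we lower the floor from $O(\sqrt{\Delta d})$ to $O(\Delta\sqrt d)$, which is also optimal. In both settings, the number of fractional bits needed for a given accuracy is thereby determined up to an additive constant.

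## 1 Introduction

Low-precision arithmetic makes SGLD (Welling & Teh, 2011) cheaper, at the price of a bias. Initialization and discretization errors can be reduced by running longer with smaller steps. The bias due to the number format persists, so its size decides how many bits a sampler needs.

Zhang et al. (2022) bounded this bias for two samplers. Their main theorem concerns full-precision gradient accumulators (SGLDLP-F) and gives the floor
$$\min\left(\frac{\Psi\Delta^2d}{4m},\ \frac{M\Delta\sqrt d}{2m}\right),\tag{1}$$
where $m,M,\Psi$ are the strong convexity, smoothness and Hessian Lipschitz constants. For variance-corrected low-precision accumulators (VC SGLDLP-L) they obtained order $\sqrt\Delta$, observed better behavior empirically, and left a sharper bound open. Both proofs control rounding through the size of the gradient error it causes in one step. This discards the cancellation that occurs because the chain is spread over many grid cells.

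We capture this cancellation with entropy arguments, without changing either algorithm. For fixed $m,M,\Psi$, our contributions are the following.

- SGLDLP-F has floor $O(\Delta^2\sqrt d+\Delta^3d)$ when $\Delta^3d$ is at most a small constant (Theorem 1). This is smaller than $\Delta^2d$ by a factor of order $\min(\sqrt d,1/\Delta)$.
- Both terms are necessary for every algorithm that evaluates gradients on the grid, even with unlimited noiseless queries (Theorem 2).
- VC SGLDLP-L has floor $O(\Delta\sqrt d)$ when the total gradient variance is $O(d)$ (Theorem 3). No distribution on the grid has smaller order of error. The proof needs neither a Lipschitz Hessian nor bounded gradients.

## 2 Related Work

The closest follow-up to Zhang et al. (2022) is Wang et al. (2024), who treat Hamiltonian samplers and non-log-concave targets. Their strongly log-concave floors have order $\Delta$ with full-precision accumulators and $\sqrt\Delta$ with variance correction.

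Bound (1) rests on the inexact-gradient theorem of Dalalyan & Karagulyan (2019). The stepsize dependence of such bounds has recently been improved (Pedrotti & Whalley, 2026; Paulin & Whalley, 2026; Xiong & Rao, 2026). The last of these works allows biased gradients, but still charges the $L^2$ norm of the bias divided by $m$, as in the derivation of (1).

Lattice samplers are studied by Bou-Rabee & Vanden-Eijnden (2018) and Mensch et al. (2026), with error bounds for smooth test functions. Related lower bounds count noisy queries (Chatterji et al., 2022) or communicated bits (Liu, 2026). Ours restricts the location of the queries.

Our proofs borrow several ideas. We differentiate entropy along an interpolated chain as in Vempala & Wibisono (2019). Steering an auxiliary process toward the chain is the shifting technique developed by Altschuler & Chewi (2024). Controlling a coarse-grained drift by conditional transport inequalities follows Grunewald et al. (2009) and Legoll & Lelièvre (2010). That dither makes the rounding variance constant is classical (Gray & Stockham, 1993). Our auxiliary lattice walk uses the rates of Scharfetter & Gummel (1969).

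## 3 Preliminaries

### 3.1 Stochastic Gradient Langevin Dynamics

The target is the probability density $\pi=e^{-U}$ on $\mathbb R^d$. We use the assumptions of Zhang et al. (2022).

- **(A1)** $U\in C^2$ and $mI\preceq\nabla^2U\preceq MI$, with $m>0$.
- **(A2)** $\nabla^2U$ is $\Psi$-Lipschitz in operator norm.
- **(A3)** At every point, the stochastic gradient $\nabla\tilde U$ is unbiased and $\mathbf E|\nabla\tilde U-\nabla U|^2\le\kappa^2$.

Let $\alpha$ be the stepsize, $\mu_k$ the law of the iterate $\theta_k$, and $W_0=W_2(\mu_0,\pi)<\infty$. We write $|\cdot|$ for the Euclidean norm and $\|X\|=(\mathbf E|X|^2)^{1/2}$. The symbols $c$, $C$ and $\lesssim$ refer to absolute constants.

### 3.2 Low-Precision Training

Stochastic rounding $Q$ sends each coordinate independently to one of its two neighbors in $\Delta\mathbb Z$, preserving the mean. The gradient quantizer $Q_G$ does the same with gap $\Delta_G$. As in the earlier analyses, we ignore overflow. The quantized stochastic gradient is unbiased with variance at most
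$$\sigma^2:=\kappa^2+\Delta_G^2d/4 .$$

With standard Gaussian vectors $\xi_k$, **SGLDLP-F** is
$$\theta_{k+1}=\theta_k-\alpha Q_G\big(\nabla\tilde U(Q(\theta_k))\big)+\sqrt{2\alpha}\,\xi_{k+1}.$$
For $2\alpha\le\Delta^2/4$, **VC SGLDLP-L** is
$$\theta_{k+1}=Q\big(\theta_k-\alpha Q_G(\nabla\tilde U(\theta_k))\big)+c_k .$$
Given the quantized gradient, the coordinates $c_{k,i}\in\{0,\pm\Delta\}$ are symmetric and independent of each other and of the rounding. Their variances are $(2\alpha-v_i)_+$, where $v_i$ is the rounding variance in coordinate $i$.

## 4 Optimal Floors for Low-Precision SGLD

We begin with the upper bound for SGLDLP-F, then show that it cannot be improved, and finally turn to low-precision accumulators. The proofs are in the appendices.

### 4.1 Full-Precision Gradient Accumulators

**Theorem 1.** *Assume (A1)–(A3), $M\Delta^2\le1$ and $\Psi\Delta^3d\le1$. Let $L=M+\Psi\Delta\sqrt d$ and run SGLDLP-F with $\alpha\le1/(8L)$. Then*
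$$
\begin{aligned}
W_2(\mu_K,\pi)\lesssim{}&\sqrt{\frac Lm}\,e^{-m\alpha K/4}\big(W_0+\Delta\sqrt d\big)+\frac{\sqrt{\alpha(L^2d+L\sigma^2)}}m\\
&+\frac{\Psi+M^{3/2}}m\,\Delta^2\sqrt d+\frac{\Psi\sqrt M}m\,\Delta^3d .
\end{aligned}
$$

The first line vanishes as $K\to\infty$ and then $\alpha\to0$, and the second line is the floor. The gain is in the dependence of this floor on $\Delta$ and $d$. The first line has worse constants than its counterpart in Zhang et al. (2022), and (1) remains preferable for nearly quadratic $U$.

The mean drift of SGLDLP-F is the multilinear interpolant of $\nabla U$, which need not be a gradient. In the proof we observe the chain through uniform noise of width $\Delta$. The observed process nearly follows the gradient of a spline approximation of $U$. That spline is uniformly within $O(\Psi\Delta^3d)$ of a Gaussian smoothing of $U$, and the smoothing moves the target by only $O(\Delta^2\sqrt d)$.

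### 4.2 A Matching Lower Bound

A *grid sampler* is a randomized algorithm whose only access to $U$ is through the values of $\nabla U$ on $\Delta\mathbb Z^d$. It may make unlimited queries, compute exactly and output any point of $\mathbb R^d$.

**Theorem 2.** *Let $M\ge3m$, $M\Delta^2\le1$ and $\Psi\Delta\le m$. For every grid sampler there is a $U$ satisfying (A1)–(A2) for which the output law $\mu$ obeys*
$$W_2(\mu,\pi)\gtrsim\frac{\Psi\Delta^2\sqrt d}m+\frac{\min(\Psi\Delta^3d,\ 1,\ \Psi m^{-3/2})}{\sqrt m}.$$

In particular, once $\Psi\Delta^3d$ exceeds one, a constant error is unavoidable. The condition $\Psi\Delta^3d\le1$ in Theorem 1 therefore excludes no regime in which small error can be guaranteed.

### 4.3 Variance-Corrected Low-Precision Accumulators

**Theorem 3.** *There are absolute constants $c,c_0>0$ with the following property. Assume (A1), (A3) and $M\Delta^2\le c_0$. Run VC SGLDLP-L from a law on $\Delta\mathbb Z^d$ with $\alpha\le\Delta^2/(8d)$. Then*
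$$W_2(\mu_K,\pi)\lesssim\sqrt{\frac Mm}\,e^{-cm\alpha K}W_0+\frac{d\sqrt{M\alpha}}{m\Delta}+\frac{\Delta\sqrt{M^2d+M\sigma^2}}m .$$
*Conversely, under (A1) and $M\Delta^2\le1$, every law $\mu$ on $\Delta\mathbb Z^d$ has $W_2(\mu,\pi)\ge\Delta\sqrt d/5$.*

The floor is thus linear in $\Delta$, which settles the question left open by Zhang et al. (2022). The bound reaches this floor once $\alpha\le M\Delta^4/d$. We do not claim that such a small stepsize is necessary.

With $\log_2(1/\Delta)$ fractional bits, the three theorems give the following.

**Corollary 4.** *Fix $m>0$, $M\ge3m$ and $\Psi>0$, and suppose $\sigma^2=O(d)$. For all $d$ and all $\varepsilon\le\varepsilon_0(m,M,\Psi)$, the number of fractional bits needed to guarantee $W_2\le\varepsilon$ is given by the last column, up to an additive constant.*

| Accumulators | Sufficient by Zhang et al. (2022) | Necessary and sufficient |
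|---|---|---|
| Full precision | $\frac12\log_2\frac d\varepsilon$ | $\max\left(\frac12\log_2\frac{\sqrt d}\varepsilon,\ \frac13\log_2\frac d\varepsilon\right)$ |
| Low precision | $2\log_2\frac{\sqrt d}\varepsilon$ | $\log_2\frac{\sqrt d}\varepsilon$ |

*Proof.* Sufficiency follows from Theorems 1 and 3 with $\alpha$ small and $K$ large. Necessity follows from the two lower bounds if $\Delta\le\Delta_0:=\min(M^{-1/2},m/\Psi)$. A coarser grid is contained in one with gap in $(\Delta_0/2,\Delta_0]$, where both lower bounds exceed a fixed $\varepsilon_0$. ∎

## 5 Conclusion

We have determined how the accuracy floor of low-precision SGLD depends on the quantization gap and the dimension. At fixed small accuracy, the number of fractional bits grows like $\frac13\log_2d$ with full-precision accumulators and like $\frac12\log_2d$ without them. The existing algorithms attain both rates. The optimal dependence on the condition number and the stepsize remains open.

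## Appendix A. Standard Tools

Let $I(\rho|\nu)=\mathbf E_\rho|\nabla\log(\rho/\nu)|^2$. We say that $\nu$ satisfies $\mathrm{LSI}(\lambda)$ if $\mathrm{KL}(\rho|\nu)\le I(\rho|\nu)/(2\lambda)$ for all $\rho$.

**(T1)** A $\lambda$-strongly log-concave law satisfies $\mathrm{LSI}(\lambda)$. Reweighting a law by $e^f$ costs at most a factor $e^{-\operatorname{osc}f}$ in the constant, where $\operatorname{osc}f=\sup f-\inf f$. The uniform law on a cube of side $\Delta$ satisfies $\mathrm{LSI}(\Delta^{-2})$, being a $\Delta$-Lipschitz image of the standard Gaussian. See Bakry et al. (2014, Chapter 5).

**(T2)** $\mathrm{LSI}(\lambda)$ implies $W_2^2(\rho,\nu)\le2\mathrm{KL}(\rho|\nu)/\lambda\le I(\rho|\nu)/\lambda^2$ (Otto & Villani, 2000; Bobkov et al., 2001).

**(T3)** Integration by parts gives $\mathbf E_\pi\partial_iU=0$ and $\mathbf E_\pi(\partial_iU)^2\le M$. Expanding the square in $I(\rho|\pi)$ and integrating the cross term by parts gives (compare Chewi et al., 2022)
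$$\mathbf E_\rho|\nabla\log\rho|^2+\mathbf E_\rho|\nabla U|^2\le I(\rho|\pi)+2Md .$$

**(T4)** Let $x_t=x_0-t\beta+\sqrt2B_t$, where $(x_0,\beta)$ is square integrable and independent of the Brownian motion $B$. Its law solves $\partial_t\rho_t=\operatorname{div}(\rho_t\,\mathbf E[\beta\mid x_t=\cdot]+\nabla\rho_t)$. If $\nu\propto e^{-V}$ with $\nabla V$ Lipschitz and $\mathrm{KL}(\rho_0|\nu)<\infty$, the computation of Vempala & Wibisono (2019) gives
$$\tfrac{d}{dt}\mathrm{KL}(\rho_t|\nu)\le-I(\rho_t|\nu)+\sqrt{I(\rho_t|\nu)}\ \big\|\mathbf E[\beta\mid x_t]-\nabla V(x_t)\big\| .$$

## Appendix B. Proof of Theorem 1

Let $w$ be independent of everything else, with the uniform law $\upsilon$ on $[-\Delta/2,\Delta/2]^d$. Define
$$b(y)=\mathbf E\nabla U(Q(y)),\qquad\bar b(y)=\mathbf Eb(y+w),\qquad V(y)=\mathbf EU(Q(y+w)),\qquad\nu\propto e^{-V}.$$
For every $y$, the coordinates of $Q(y+w)-y$ are independent, centered and bounded by $3\Delta/2$. Each has variance exactly $\Delta^2/12+\Delta^2/6=\Delta^2/4$.

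**Lemma 5.** *Under the hypotheses of Theorem 1:*

1. *$|b-\nabla U|\le M\Delta\sqrt d/2$, and $b$ is $L$-Lipschitz.*
2. *$\nabla V$ is Lipschitz and $|\bar b-\nabla V|\lesssim\Psi\Delta^2\sqrt d$.*
3. *$\nu$ satisfies $\mathrm{LSI}(m/2)$, and $W_2(\nu,\pi)\lesssim\Psi\Delta^3d/\sqrt m+M^{3/2}\Delta^2\sqrt d/m$.*
4. *$W_2(\pi*\upsilon,\pi)\le\Delta^2\sqrt{Md}$ and $\mathrm{KL}(\pi*\upsilon|\nu)\le M\Delta^2d$.*

*Proof.* **Part 1.** The first claim follows from $\mathbf E|Q(y)-y|^2\le\Delta^2d/4$. The map $b$ is continuous, and multilinear on each cell. Inside a cell, $\partial_jb(y)$ is an average of $\nabla^2U(x)e_j$ over points $x$ that differ from $Q(y)$ only in coordinate $j$, and by at most $\Delta$. So each column of $\nabla b(y)-\mathbf E\nabla^2U(Q(y))$ has norm at most $\Psi\Delta$. Hence $\nabla b$ has operator norm at most $M+\Psi\Delta\sqrt d$.

**Part 2.** In one dimension put $Sf(y)=\mathbf Ef(Q(y+w))$. Then
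$$(Sf)'(y)=\Delta^{-1}\,\mathbf E\big[f(Q(y+\Delta/2))-f(Q(y-\Delta/2))\big].$$
For quadratic $f$ we have $Sf=f+\Delta^2f''/8$, so $(Sf)'=S(f')$. If $f''$ is $\Psi$-Lipschitz, subtract the quadratic Taylor polynomial at $y$. Within distance $3\Delta/2$ of $y$, the remainder is $O(\Psi\Delta^3)$ and its derivative is $O(\Psi\Delta^2)$. Thus $|(Sf)'-S(f')|\lesssim\Psi\Delta^2$.

Applying this in coordinate $i$, conditionally on the other rounded coordinates, gives $|\partial_iV-\bar b_i|\lesssim\Psi\Delta^2$. The display also expresses $\partial_iV$ as an average of translates of the multilinear interpolant of the Lipschitz function $(U(\cdot+\Delta e_i)-U)/\Delta$. So $\nabla V$ is Lipschitz.

**Part 3.** Let $s=\Delta/2$, let $Z$ be standard Gaussian, and put $U_s=\mathbf EU(\cdot+sZ)$ and $\pi_s\propto e^{-U_s}$. The function $U_s$ is $m$-strongly convex. Following Lindeberg's method, replace the coordinates of $Q(y+w)-y$ by those of $sZ$ one at a time. The first two moments agree, so
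$$|V-U_s|\le\frac{\Psi d}6\Big(\frac38+\frac{\mathbf E|Z_1|^3}8\Big)\Delta^3\le\frac{\Psi\Delta^3d}{10}.$$
By (T1), $\nu$ satisfies $\mathrm{LSI}(m/2)$. With $f=U_s-V$ and $\nu_t\propto e^{tf}\pi_s$,
$$\mathrm{KL}(\nu|\pi_s)=\int_0^1t\operatorname{Var}_{\nu_t}(f)\,dt\le(\operatorname{osc}f)^2/8 .$$
By (T2), $W_2(\nu,\pi_s)\le\Psi\Delta^3d/\sqrt m$.

Now let $X\sim\pi$ and $Y=X+sZ$. Given $Y$, the law of $X$ has density proportional to $e^{-U}$ with respect to $N(Y,s^2I)$. By (T2) and (T3),
$$\mathbf E\,W_2^2\big(\mathrm{law}(X\mid Y),N(Y,s^2I)\big)\le s^4Md.\tag{2}$$
The score of $Y$ is $-\mathbf E[\nabla U(X)\mid Y]$, while $\nabla U_s(Y)$ is the mean of $\nabla U$ under $N(Y,s^2I)$. Hence $I(\mathrm{law}(Y)|\pi_s)\le M^3s^4d$, and $W_2(\mathrm{law}(Y),\pi_s)\le M^{3/2}s^2\sqrt d/m$.

Averaging the couplings in (2) also gives $W_2(\pi,\pi*N(0,2s^2I))\le s^2\sqrt{Md}$, and this holds for every $s>0$. Using it with $s/\sqrt2$ gives $W_2(\pi,\mathrm{law}(Y))\le s^2\sqrt{Md}$. The triangle inequality proves Part 3.

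**Part 4.** Put $\tau(r)=(\Delta^2/4-r^2)/2$. For $f\in C_c^\infty$ and $X\sim\pi$, integrate by parts in $w_i$ and then in $X_i$:
$$\frac d{dt}\mathbf Ef(X+tw)=t\sum_i\mathbf E\big[\tau(w_i)\,\partial_iU(X)\,\partial_if(X+tw)\big].$$
So for $t\in[0,1]$ the laws of $X+tw$ solve a continuity equation with $L^2$ speed at most $\Delta^2\sqrt{Md}/8$. The Benamou–Brenier formula gives the first claim.

For the second claim, $U\le V\le U+M\Delta^2d/8$, so $\int e^{-V}\le1$. Let $h$ denote differential entropy. Since $h(X+w)\ge h(X)=\mathbf EU(X)$,
$$\mathrm{KL}(\pi*\upsilon|\nu)\le\mathbf EV(X+w)-\mathbf EU(X)\le M\Delta^2d\,(1/8+1/24).\qquad∎$$

**Step 1: an auxiliary process.** Write the update as $\theta_{k+1}=\theta_k-\alpha(b(\theta_k)+\zeta_k)+\sqrt{2\alpha}\xi_{k+1}$. Given the past, $\zeta_k$ is centered, and $\|\zeta_k\|^2\le\sigma^2+M^2\Delta^2d/4$. Couple $x_0\sim\pi$ optimally with $\theta_0$ and set
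$$z_0=\theta_0-x_0,\qquad z_{k+1}=(1-\alpha L)z_k-\alpha\zeta_k,\qquad\beta_k=b(\theta_k)-Lz_k .$$
Realize $\sqrt\alpha\,\xi_{k+1}$ as a Brownian increment $B_{(k+1)\alpha}-B_{k\alpha}$. For $t\in[k\alpha,(k+1)\alpha]$ let
$$x_t=x_{k\alpha}-(t-k\alpha)\beta_k+\sqrt2(B_t-B_{k\alpha}).$$
By induction $\theta_k=x_{k\alpha}+z_k$. Since $\|z_{k+1}\|^2=(1-\alpha L)^2\|z_k\|^2+\alpha^2\|\zeta_k\|^2$, on this interval
$$L^2\|z_k\|^2\lesssim r(t)^2:=L^2e^{-2Lt}W_0^2+\eta^2,\qquad\eta^2:=\alpha(L^2d+L\sigma^2).\tag{3}$$

Let $\rho_t=\mathrm{law}(x_t)$, $H=\mathrm{KL}(\rho_t|\pi)$, $J=I(\rho_t|\pi)$ and $\delta_t=\beta_k-b(x_t)$. Lemma 5(1) and (T3) give
$$\|\delta_t\|\le2L\|z_k\|+L\alpha\|\beta_k\|+L\sqrt{2\alpha d},\qquad\|\beta_k\|\le\|\delta_t\|+\sqrt J+2\sqrt{Md}.$$
As $L\alpha\le1/8$, it follows that
$$\|\delta_t\|\le Cr(t)+2L\alpha\sqrt J.\tag{4}$$

**Step 2: a coarse entropy bound.** By (T4), (4), Lemma 5(1) and $J\ge2mH$,
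$$H'\le-\tfrac12J+C(r^2+M^2\Delta^2d)\le-\tfrac m2H-\tfrac14J+C(r^2+M^2\Delta^2d).$$
Put $A(t)=Le^{-mt/2}W_0^2+\eta^2/m$. Since $H(0)=0$ and $\int_0^te^{-m(t-s)/2}r(s)^2ds\lesssim A(t)$,
$$H(t)+\int_0^te^{-m(t-s)/2}J(s)\,ds\lesssim A(t)+M^2\Delta^2d/m.\tag{5}$$

**Step 3: the dithered process.** Let $y_t=x_t+w$, with law $\bar\rho_t$, and let $\bar H=\mathrm{KL}(\bar\rho_t|\nu)$. Write $\upsilon_y$ for the uniform law on the cube of side $\Delta$ centered at $y$. Given $y_t=y$, the law of $x_t$ has density proportional to $\rho_t$ with respect to $\upsilon_y$. By (T1)–(T3),
$$\mathbf E\,W_2^2\big(\mathrm{law}(x_t\mid y_t),\upsilon_{y_t}\big)\le\Delta^4\,\mathbf E|\nabla\log\rho_t(x_t)|^2\le\Delta^4(J+2Md).$$
Now $b$ is $L$-Lipschitz and $\bar b(y)$ is its mean under $\upsilon_y$. With Lemma 5(2), this yields
$$\big\|\mathbf E[\beta_k\mid y_t]-\nabla V(y_t)\big\|\le\|\delta_t\|+L\Delta^2\sqrt{J+2Md}+C\Psi\Delta^2\sqrt d .$$
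Apply (T4) to $y_t$, using (4) and $\mathrm{LSI}(m/2)$ for $\nu$:
$$\bar H'\le-\tfrac m2\bar H+C\big[r^2+L^2(\alpha^2+\Delta^4)J+(L^2M+\Psi^2)\Delta^4d\big].$$
The hypotheses give $L\Delta^2\le2$, $M^2\Delta^2\le M$ and $L^2\alpha^2Md\le\eta^2$. Integrating with (5) and Lemma 5(4), we obtain
$$\bar H(t)\lesssim e^{-mt/2}M\Delta^2d+A(t)+(L^2M+\Psi^2)\Delta^4d/m.\tag{6}$$

**Step 4: removing the dither.** The chain rule for entropy and the inequality $h(y_t)\le\mathbf EU(y_t)$ give
$$\mathbf E\,\mathrm{KL}\big(\mathrm{law}(x_t\mid y_t)\,\big|\,\upsilon_{y_t}\big)=h(y_t)-h(x_t)\le H+M\Delta^2d/24 .$$
Applying (T2) on each cube and averaging, $W_2(\rho_t,\bar\rho_t*\upsilon)\lesssim\Delta\sqrt H+\Delta^2\sqrt{Md}$. Convolution does not increase $W_2$, so at $t=K\alpha$,
$$W_2(\mu_K,\pi)\le\|z_K\|+W_2(\rho_t,\bar\rho_t*\upsilon)+W_2(\bar\rho_t,\nu)+W_2(\nu,\pi)+W_2(\pi*\upsilon,\pi).$$
By (3), $\|z_K\|\lesssim\sqrt{A/m}$. By (5) and $m\Delta^2\le1$, we have $\Delta\sqrt H\lesssim\sqrt{A/m}+M\Delta^2\sqrt{d/m}$. The third term is at most $2\sqrt{\bar H/m}$, which (6) controls. Lemma 5 bounds the last two terms. Substituting $L\sqrt M\Delta^2\sqrt d=M^{3/2}\Delta^2\sqrt d+\Psi\sqrt M\Delta^3d$ completes the proof. ∎

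## Appendix C. Proof of Theorem 2 and the Lower Bound in Theorem 3

Let $\omega=3.14\ldots/\Delta$ be the least positive number with $\sin(\omega\Delta)=0$. Under (A1) and $M\Delta^2\le1$, integration by parts and (T3) give
$$|\mathbf E_\pi\cos(2\omega x_i)|=\frac{|\mathbf E_\pi[\partial_iU\sin(2\omega x_i)]|}{2\omega}\le\frac16,\qquad\text{so}\qquad\mathbf E_\pi\sin^2(\omega x_i)\ge\frac5{12}.\tag{7}$$
Since $\operatorname{dist}(x_i,\Delta\mathbb Z)\ge|\sin(\omega x_i)|/\omega$, every law $\mu$ on the grid has $W_2^2(\mu,\pi)\ge5d/(12\omega^2)\ge\Delta^2d/25$. This is the lower bound in Theorem 3.

For Theorem 2, take $U_\pm=m|x|^2\pm\varphi$ up to normalization. We choose $\varphi$ so that $\nabla\varphi$ vanishes on the grid, and $\nabla^2\varphi$ has norm at most $m$ and is $\Psi$-Lipschitz. Both potentials then satisfy (A1)–(A2), and a grid sampler has the same output law on both. On one of them its error is at least $\frac12W_2(\pi_+,\pi_-)\ge\frac12|\mathbf E_+x-\mathbf E_-x|$. It suffices to give one construction for each term.

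**First term.** Take
$$\varphi(x)=a\sum_i\int_0^{x_i}\sin^2(\omega r)\,dr,\qquad a=\frac\Psi{2\omega^2}.$$
Its gradient vanishes on the grid. Its Hessian is diagonal, has norm at most $a\omega\le m$, and is Lipschitz with constant $2a\omega^2=\Psi$. The identity $\mathbf E_\pm\partial_iU_\pm=0$ reads $2m\mathbf E_\pm x_i=\mp a\mathbf E_\pm\sin^2(\omega x_i)$. By (7), the means are at distance at least $5a\sqrt d/(12m)\gtrsim\Psi\Delta^2\sqrt d/m$.

**Second term.** For $d=1$ the first term dominates, so let $d\ge2$. For a small absolute constant $c$, take
$$\varphi(x)=a\sin(\sqrt m\,x_1)\,S(x),\qquad S(x)=\sum_{i\ge2}\sin^2(\omega x_i),\qquad a=\frac cd\min(\Psi\Delta^3d,1,\Psi m^{-3/2}).$$
Both $S$ and $\nabla S$ vanish on the grid. Moreover $S\le d$ and $|\nabla S|\le\omega\sqrt d$, and the diagonal tensors $\nabla^2S$ and $\nabla^3S$ have operator norms at most $2\omega^2$ and $4\omega^3$. The product rule, the AM–GM inequality and $\sqrt m\le\omega$ give
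$$|\nabla^2\varphi|_{\rm op}\lesssim a(md+\omega^2)\lesssim cm,\qquad|\nabla^3\varphi|_{\rm op}\lesssim a(m^{3/2}d+\omega^3)\lesssim c\Psi ,$$
where the first bound uses $\Psi\Delta\le m$. So $\varphi$ is admissible for small $c$.

Under the Gaussian law proportional to $e^{-m|x|^2}$, independence and (7) give
$$\mathbf E[\cos(\sqrt mx_1)S]\ge\tfrac5{12}e^{-1/4}(d-1)\ge0.32(d-1).$$
Since $|\varphi|\le c$, the densities of $\pi_\pm$ relative to this Gaussian lie in $[e^{-2c},e^{2c}]$. For small $c$, therefore, $\mathbf E_\pm[\cos(\sqrt mx_1)S]\ge(d-1)/4$. Finally,
$$2m\,\mathbf E_\pm x_1=\mp a\sqrt m\,\mathbf E_\pm[\cos(\sqrt mx_1)S],$$
so the means differ by at least $a(d-1)/(4\sqrt m)\ge ad/(8\sqrt m)$. ∎

## Appendix D. Proof of the Upper Bound in Theorem 3

Rescale space by $1/\Delta$ and renormalize $U$. This replaces $(m,M,\sigma,\alpha,W_2)$ by $(m\Delta^2,M\Delta^2,\sigma\Delta,\alpha/\Delta^2,W_2/\Delta)$. We may thus assume $\Delta=1$, $M\le c_0\le1$ and $\alpha d\le1/8$. With $N=Md+\sigma^2+\alpha d^2$, the claim becomes
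$$W_2^2(\mu_K,\pi)\lesssim\frac Mm\,e^{-cm\alpha K}W_0^2+\frac{MN}{m^2}.\tag{8}$$

Let $p$ be a law on $\mathbb Z^d$ with finite second moment. To each edge $e=(x,x+e_i)$ attach
$$s=U(x+e_i)-U(x),\quad u=\sqrt{p(x)},\quad v=\sqrt{p(x+e_i)},\quad P=u^2+v^2,\quad q=\frac{v^2-u^2}P,$$
omitting edges with $P=0$. Note that $s$ is within $M/2$ of $\partial_iU$ at either endpoint. Put $\psi(s)=\min(s^4,s^2)$ and
$$F(p)=\sum_xp(\log p+U)+\frac{Md}8,\qquad D(p)=\sum_eP\big[(q+s/2)^2+\psi(s)\big],\qquad\Gamma(p)=\mathbf E_p|\nabla U|^2 .$$

### D.1 An approximate log-Sobolev inequality on the grid

**Lemma 6.** *We have $\Gamma\lesssim D+Md$, $\ 0\le F\lesssim(D+M^2d)/m$, and $W_2^2(p,\pi)\lesssim d+F/m$.*

*Proof.* Second differences of $U$ are at most $M$, so summation by parts gives $-\sum_ePqs=\sum_es(u^2-v^2)\le Md$. Hence
$$\tfrac12\sum_ePs^2\le\sum_ePs(q+s/2)+Md\le\tfrac14\sum_ePs^2+D+Md .$$
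It follows that
$$\Gamma+\sum_eP(s^2+q^2)\lesssim D+Md.\tag{9}$$

Let $X\sim p$, and let $Y$ be $X$ plus three independent uniform vectors on $[-\frac12,\frac12]^d$. Then $\mathbf E|Y-X|^2=d/4$. If $\phi$ is the density of one coordinate of the total noise, $Y$ has density
$$\rho(y)=\sum_xw_y(x)p(x),\qquad w_y(x)=\prod_j\phi(y_j-x_j).$$
Each $w_y$ is a product probability on $\mathbb Z^d$ whose factors live on at most three consecutive points.

*Entropy.* Write $\operatorname{Ent}(f)=\mathbf Ef\log f-\mathbf Ef\log\mathbf Ef$. Then
$$F(p)-\mathrm{KL}(\rho|\pi)=\int\operatorname{Ent}_{w_y}(p)\,dy+\big[Md/8+\mathbf EU(X)-\mathbf EU(Y)\big],$$
and the bracket lies in $[0,Md/8]$. For any probability measure,
$$\operatorname{Ent}(f^2)\le\operatorname{Var}(f^2)/\mathbf Ef^2\le2(\operatorname{osc}f)^2 .$$
Tensorize the entropy, apply this inequality to each factor, and integrate over $y$. This bounds the integral by $C\sum_e(u-v)^2\le C\sum_ePq^2$. By (9),
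$$0\le F(p)-\mathrm{KL}(\rho|\pi)\lesssim D+Md.\tag{10}$$

*Fisher information.* Fix $i$. For $e=(x,x+e_i)$ let $\Pi_e=\prod_{j\ne i}\phi(y_j-x_j)$. Let $\lambda$ be the length and $(1+\vartheta)/2$ the midpoint of the interval $[0,1]\cap[y_i-x_i-\frac12,y_i-x_i+\frac12]$, so that $|\vartheta|\le1-\lambda$. In coordinate $i$, the first two noises interpolate $p$ linearly and the third averages over a unit window. Summing over the edges in direction $i$ with $\lambda\Pi_e>0$,
$$\rho=\sum_e\rho_e,\qquad\rho_e=\tfrac12\Pi_e\lambda P(1+\vartheta q),\qquad\partial_i\rho=\sum_e\Pi_e\lambda Pq .$$
By Cauchy–Schwarz and $1+\vartheta q\ge\lambda$,
$$\frac{(\partial_i\rho+\rho\,\partial_iU)^2}\rho\le4\sum_e\Pi_eP\Big(q+\frac s2+\frac{\vartheta qs}2\Big)^2+2\sum_e\rho_e\,(\partial_iU(y)-s)^2 .$$
Integrate over $y$ and sum over $i$. Considering $|s|\le1$ and $|s|>1$ separately shows that $q^2s^2\lesssim(q+s/2)^2+\psi(s)$. Each edge occurs for $y_i$ in an interval of length two, so the first sum contributes $O(D)$.

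In the second sum, $\rho_e$ is the density of $Y$ on the event that $X$, displaced in coordinate $i$ by the first two noises, lies in $e$. On this event $X$ is an endpoint of $e$. The contribution is therefore $O(\mathbf E|\nabla U(Y)-\nabla U(X)|^2+M^2d)=O(M^2d)$.

Thus $I(\rho|\pi)\lesssim D+M^2d$. The remaining claims follow from (10), (T1) and (T2). ∎

### D.2 Dissipation along one edge

Let $R(s)=s/(e^s-1)$, with $R(0)=1$, be the Scharfetter–Gummel rate. It is positive and 1-Lipschitz, and $R(-s)=e^sR(s)=R(s)+s$. The sum $S=R(s)+R(-s)=s\coth(s/2)$ lies in $[2,2+|s|]$. Put $\chi(s)=s\min(s^2,|s|)/128$.

**Lemma 7.** *Let $u,v>0$ and $a,a'\ge0$. Put $\epsilon=a-R(s)$, $\epsilon'=a'-R(-s)$ and $\mathcal E=\epsilon^2u^2+\epsilon'^2v^2$. Then $T:=(au^2-a'v^2)(\log(v^2/u^2)+s)$ satisfies*
$$T-\chi(s)(u^2-v^2)\le-cP\big[(q+s/2)^2+\psi(s)\big]+C\mathcal E .$$

*Proof.* The statement is invariant under reversing the edge, so assume $s\ge0$.

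*Case $s\le32$.* Put $u_*=u\sqrt{R(s)}$ and $v_*=v\sqrt{R(-s)}$. The second factor in $T$ equals $2\log(v_*/u_*)$. Applying $\log r\le r-1$ to $v_*/u_*$ and to its inverse,
$$T\le-2(v_*-u_*)^2+2(v_*-u_*)\Big(\frac{\epsilon u}{\sqrt{R(s)}}-\frac{\epsilon'v}{\sqrt{R(-s)}}\Big)\le-(v_*-u_*)^2+C\mathcal E .$$
Write $(u,v)=\sqrt P(\cos\gamma,\sin\gamma)$ and $(\sqrt{R(-s)},\sqrt{R(s)})=\sqrt S(\cos\gamma_0,\sin\gamma_0)$. Then $q=-\cos2\gamma$, and $q_0:=-\cos2\gamma_0=-s/S=-\tanh(s/2)$. Consequently
$$(v_*-u_*)^2=PS\sin^2(\gamma-\gamma_0)\ge PS(q-q_0)^2/4 .$$
We have $-\chi\cdot(u^2-v^2)=P\chi q$. Young's inequality and $0\le\chi\le s/4$ give
$$-\frac S4(q-q_0)^2+\chi q\le-\frac S8(q-q_0)^2+\frac{2\chi^2-\chi s}S\le-\frac{(q-q_0)^2}4-\frac{\psi(s)}{256S}.$$
Since $S\le34$ and $(q_0+s/2)^2\le\psi(s)$, the claim follows.

*Case $s>32$.* Applying $\log r\le r-1$ to $v/u$ and to its inverse,
$$T\le2(v-u)(au-a'v)+s(au^2-a'v^2).$$
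The right side is linear in $(a,a')$. We have $sR(s)\le1$ and $R(-s)\ge s$, so its value at $(R(s),R(-s))$ is at most
$$2(s+2)uv+u^2-s^2v^2\le4u^2-s^2v^2/2 .$$
Subtracting $s^2(u^2-v^2)/128$ leaves at most $-s^2P/256$. The terms in $\epsilon,\epsilon'$ add at most $(s+2)\sqrt{2P\mathcal E}\le s^2P/512+C\mathcal E$. Finally, $(q+s/2)^2+\psi(s)\le2s^2$. ∎

### D.3 Coupling one step with a Poisson walk

**Lemma 8.** *Let $G$ be a square-integrable random vector, and let $n$ be the increment of VC SGLDLP-L from a grid point with quantized gradient $G$. For $\beta\in\mathbb R^d$, let $\tilde n_i=N_i^+-N_i^-$, where the $N_i^\pm$ are independent Poisson variables with means $\alpha R(\pm\beta_i)$. Then $\mathbf En=-\alpha\mathbf EG$, $\mathbf E\tilde n=-\alpha\beta$, and*
$$W_2^2\big(\mathrm{law}(n),\mathrm{law}(\tilde n)\big)\lesssim\alpha\big(\mathbf E|G|^2+|\beta|^2+|\mathbf EG-\beta|_1\big)+\alpha^2d^2 .$$

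*Proof.* The means are immediate. For laws on the grid, a maximal coupling gives
$$W_2^2(\mu,\mu')\le2\sum_x|x|^2|\mu(x)-\mu'(x)|.\tag{11}$$
For $g\in[-1,1]^d$, let $\nu_g$ put mass $\alpha(1\mp g_i/2)$ at $\pm e_i$ and the remaining mass at $0$. This law is affine in $g$, and (11) gives $W_2^2(\nu_g,\nu_{g'})\le2\alpha|g-g'|_1$.

For $g\in\mathbb R^d$, let $\hat g$ be its coordinatewise clipping to $[-1,1]$. We claim that the law of $n$ given $G=g$, and the law of $\tilde n$ with $\beta=g$, are both within squared distance $C(\alpha|g|^2+\alpha^2d^2)$ of $\nu_{\hat g}$.

Both are product laws. We first compare them, coordinate by coordinate, with the product of the marginals of $\nu_{\hat g}$.

- If $|g_i|>1$, all the marginals involved have second moment $O(\alpha g_i^2)$, so any coupling suffices.
- If $|g_i|\le1$, both increments equal $\pm1$ with probability $\alpha(1\mp g_i/2)+O(\alpha g_i^2+\alpha^2)$. Larger values contribute $O(\alpha^2)$ to the second moment. Apply (11).

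Next compare this product with $\nu_{\hat g}$ itself. The masses at each of the $2d$ points $\pm e_i$ differ by $O(\alpha^2d)$. Vectors with at least two nonzero coordinates contribute at most $4\alpha^2d^2$ to the second moment. By (11), the claim holds.

Since $W_2^2$ is jointly convex, the unconditional law of $n$ is within squared distance $C(\alpha\mathbf E|G|^2+\alpha^2d^2)$ of $\nu_{\mathbf E\hat G}$. To finish, note that $|g-\hat g|_1\le|g|^2$, and hence $|\mathbf E\hat G-\hat\beta|_1\le\mathbf E|G|^2+|\mathbf EG-\beta|_1+|\beta|^2$. ∎

### D.4 Proof of (8)

**An auxiliary walk.** Couple $X\sim\pi$ optimally with $\theta_0$ and set $x_0=Q(X)$, with law $p_0$. For each grid point $x$, the function $y\mapsto\Pr(Q(y)=x)$ integrates to one. Jensen's inequality therefore gives $\sum p_0\log p_0\le\int\pi\log\pi=-\mathbf EU(X)$. Also $\mathbf EU(x_0)\le\mathbf EU(X)+Md/8$, so $F(p_0)\le Md/4$.

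At time $k\alpha$ put
$$z_k=\theta_k-x_{k\alpha},\qquad\beta_k=\nabla U(\theta_k)-Mz_k,\qquad Z_k=\|z_k\|^2 .$$
During the next interval of length $\alpha$, let $x_t$ jump by $\pm e_i$ at the constant rates $R(\pm\beta_{k,i})$. Given the past, couple its total increment optimally with $\theta_{k+1}-\theta_k$, and draw its path conditionally on that increment.

Let $p_t=\mathrm{law}(x_t)$, and write $F,D,\Gamma$ for their values at $p_t$. Fix $t\in(k\alpha,(k+1)\alpha)$ and let $\delta_t=\beta_k-\nabla U(x_t)$. Then
$$\|\delta_t\|\le2M\|z_k\|+M\|x_t-x_{k\alpha}\|,\qquad\|x_t-x_{k\alpha}\|^2\lesssim d+\|\beta_k\|^2,\qquad\|\beta_k\|^2\le2\|\delta_t\|^2+2\Gamma .$$
For small $c_0$, these inequalities and Lemma 6 imply
$$\|\delta_t\|^2\lesssim M^2(Z_k+d+D),\qquad\|\beta_k\|^2\lesssim D+Md+M^2Z_k.\tag{12}$$

**Distance to the algorithm.** The conditional mean of $z_{k+1}-z_k$ is $-\alpha Mz_k$. By Lemma 8, (12) and Young's inequality, for small $c_0$,
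$$
\begin{aligned}
\frac{Z_{k+1}-Z_k}\alpha&\le-2MZ_k+C\big(\|\beta_k\|^2+M^2Z_k+\sigma^2+M\sqrt{dZ_k}+\alpha d^2\big)\\
&\le-MZ_k+C_1(D+N).
\end{aligned}\tag{13}
$$

**Entropy of the walk.** The law $p_t$ is everywhere positive. It solves the forward equation with rates $\mathbf E[R(\pm\beta_{k,i})\mid x_t=x]$. Hence $F'=\sum_eT_e$, where $T_e$ is the quantity in Lemma 7 and $a,a'$ are the two rates across $e$.

To justify this identity in time-integrated form, replace $p\log p$ by $(p+\eta)\log(p+\eta)-\eta\log\eta$ and let $\eta\downarrow0$. The log-ratios increase in absolute value, so monotone convergence applies to their positive and negative parts. The positive parts are summable because $au^2\log_+(v^2/u^2)\le2auv$ and the rates are square integrable.

Since $R$ is 1-Lipschitz, Jensen's inequality gives $\sum_e\mathcal E_e\lesssim\|\delta_t\|^2+M^2d$. Since $|\chi'(s)|\le s^2$, summation by parts gives
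$$\sum_e\chi(s)(u^2-v^2)\le M\sum_i\mathbf E_{p_t}\big(|\partial_iU|+M/2\big)^2\lesssim MD+M^2d .$$
By Lemma 7 and (12), for small $c_0$,
$$F'\le-c_1D+C_2M^2(Z_k+d).\tag{14}$$

**Combining the estimates.** Let $Z(t)$ interpolate the values $Z_k$ linearly, and put $\Phi(t)=F(p_t)+2C_2MZ(t)$. If $4C_1C_2c_0\le c_1$, then (13) and (14) yield
$$\Phi'\le-\tfrac{c_1}2D-C_2M^2Z_k+CMN .$$
By (13), $Z(t)\le Z_k+C_1(D+N)$. Together with Lemma 6, this gives $m\Phi\lesssim D+M^2Z_k+MN$. Therefore $\Phi'\le-cm\Phi+CMN$. As $\Phi(0)\lesssim M(W_0^2+d)$ and $d\le N/m$,
$$\Phi(K\alpha)\lesssim Me^{-cm\alpha K}W_0^2+MN/m .$$
Finally, Lemma 6 gives
$$W_2^2(\mu_K,\pi)\lesssim Z_K+d+F(p_{K\alpha})/m\lesssim d+\Phi(K\alpha)/m,$$
which proves (8). ∎
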